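# Regularized Corrections Can Beat Both TD and Residual Gradients On-Policy: Minimax Accuracy, Speed, and the Price of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial gradient corrections are usually treated as a compromise: they add stability, and on-policy the hope is only to match temporal difference (TD) learning. We show that they can beat both no correction and full correction by unbounded factors. We study policy evaluation from independent on-policy transitions, with horizon $H=1/(1-\gamma)$. If some linear value function has value error $\varepsilon_0$ and root mean squared TD error $\varepsilon_1$, then correcting with a suitably shrunken sampled TD error gives squared value error at most $H\varepsilon_0\varepsilon_1$. In deterministic problems this is, up to a constant, the geometric mean of the classical guarantees for TD and residual gradients. There, the right shrinkage is exactly minimax among all learners that see the features and rewards of single transitions.

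Given a budget on $\varepsilon_1$, the shrinkage can be chosen from the data distribution. Without one, every learner loses a factor of order $H^{1/3}$ on some deterministic problem, and one fixed shrinkage loses no more on any. Finally, on a family of noise-free problems with linear dynamics, unmodified TD with Regularized Corrections converges at rate $\Omega(H^{-1/2})$. With any constant stepsizes, TD has rate $O(H^{-1})$ on this family and unregularized corrections have rate $O(H^{-3/2})$.

## 1 Introduction

A value function learned from single transitions must be judged without seeing any returns. There are two classical ways to do this. TD makes the TD error uncorrelated with the features. Residual gradient (RG) methods make it small, by adding a correction along the features of the next state (Baird, 1995). TD with gradient Corrections (TDC) estimates the size of this correction with a second set of weights (Sutton et al., 2009).

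Intermediate methods often work well. Baird (1995) mixed the TD and RG updates, and Zhang, Boehmer and Whiteson (2020) found such mixtures useful with neural networks. Ghiassian et al. (2020) introduced TD with Regularized Corrections (TDRC), in which a parameter $\beta$ shrinks the correction of TDC. Their aim was to retain the performance of TD, but in several experiments an intermediate $\beta$ matched or exceeded both TD and TDC. They suggested that corrected methods might be preferable to TD, and that adapting $\beta$ might bring further gains.

Existing theory points the other way. On-policy, TD has a better approximation factor than RG (Tsitsiklis & Van Roy, 1997; Scherrer, 2010). Comparisons of speed and of worst-case prediction error also favor TD (Schoknecht & Merke, 2003; Li, 2008). The instance-dependent bounds of Yu and Bertsekas (2010) and Scherrer (2010) sharpen this picture, and information-theoretic lower bounds show that no estimator improves the order of TD's factor (Mou, Pananjady & Wainwright, 2020; Amortila, Jiang & Szepesvári, 2023).

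These lower bounds measure the features by one number, the best value error. They ignore how quickly that error changes along a transition. In this paper we account for both, and find that TD and RG are each suboptimal by a power of the horizon. For independent on-policy transitions, we show the following.

1. With sampled corrections, or a sufficiently rich second head, a well-chosen $\beta$ gives squared error at most $H\varepsilon_0\varepsilon_1$. On a deterministic cycle it has bounded error, while TD and RG both have error of order $H$.
2. For deterministic problems we compute the exact minimax risk, and regularized corrections attain it.
3. For deterministic problems, the price of choosing $\beta$ with no prior information is of order $H^{1/3}$.
4. With sampled corrections, a one-stepsize algorithm has optimal sample complexity on realizable deterministic problems with slowly changing features. On a family of problems with linear dynamics, unmodified TDRC is faster than constant-stepsize TD, TDC and RG by a power of $H$.
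5. The accuracy bound extends to bounded finite classes of non-linear functions, through a tournament.

The mixed update is Baird's, and a second head with its own function class appears in Patterson, White and White (2022). Our basic inequality adapts the analysis of the streamline diffusion method for transport equations (Brooks & Hughes, 1982; Johnson, Nävert & Pitkäranta, 1984), which gains half an order of accuracy by a similar mixture. To our knowledge, the minimax risk, the price of adaptation and the separations are new.

## 2 Background

Fix a policy with transition operator $P$, stationary distribution $d$ and discount $\gamma\in(0,1)$. The state space may be infinite. A transition consists of $S\sim d$, a reward $R$ and a next state $S'$. A problem is *deterministic* if $R$ and $S'$ are functions of $S$. Rewards and features are square integrable.

We write $\langle U,V\rangle=\mathbb E[UV]$, with norm $\|\cdot\|$, and identify a function $f$ with $f(S)$. Euclidean norms are written $|\cdot|$. Let $M=I-\gamma P$. Stationarity gives $\|Pf\|\le\|f\|$, so

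$$\|f\|\,\|Mf\|\ \ge\ \langle f,Mf\rangle\ \ge\ \|f\|^2/H. \tag{1}$$

The true value function is $v_\pi$. The TD error of an estimate $v$ is $\delta_v=R+\gamma v(S')-v(S)$, and $\mathbb E[\delta_v\mid S]=M(v_\pi-v)$.

Let $\mathbf x$ and $\mathbf x'$ be the feature vectors of $S$ and $S'$, and let $\mathcal F$ be the space of functions $\mathbf w^\top\mathbf x$. With $\delta$ the current TD error, on-policy TDRC is

$$
\begin{aligned}
\mathbf w&\leftarrow\mathbf w+\alpha\big[\delta\mathbf x-\gamma(\mathbf h^\top\mathbf x)\mathbf x'\big],\\
\mathbf h&\leftarrow\mathbf h+\eta\alpha\big[(\delta-\mathbf h^\top\mathbf x)\mathbf x-\beta\mathbf h\big].
\end{aligned}\tag{2}
$$

Setting $\beta=0$ gives TDC. TD adds $\alpha\delta\mathbf x$ to the weights, and RG adds $\alpha\delta\mathbf g$, where $\mathbf g=\mathbf x-\gamma\mathbf x'$.

A *learner* is any rule, possibly randomized, that maps the distribution of $(\mathbf x,R,\mathbf x')$ to a function of the features. Lower bounds for such rules hold at every sample size.

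## 3 Regularized Corrections with a Richer Second Head

In Eq. 2 both heads use the same features. The correction then vanishes at the TD fixed point, which remains a solution for every $\beta$. To change the solution, we give the second head its own features $\mathbf z=\mathbf z(S)$ and penalize its output:

$$
\begin{aligned}
\mathbf w&\leftarrow\mathbf w+\alpha\big[\delta\mathbf x-\gamma(\mathbf h^\top\mathbf z)\mathbf x'\big],\\
\mathbf h&\leftarrow\mathbf h+\eta\alpha\big[\delta-(1+\beta)\mathbf h^\top\mathbf z\big]\mathbf z.
\end{aligned}\tag{3}
$$

For orthonormal $\mathbf z$, this penalty has the same expected gradient as the one in Eq. 2. It shrinks the head's prediction by $\theta=1/(1+\beta)$. We consider two kinds of correction.

* **A complete head.** Each coordinate of $\mathbb E[\mathbf x'\mid S]$ lies in the span of $\mathbf z$. Here we set $\Delta_v=\mathbb E[\delta_v\mid S]$ and $Du=Mu$.
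* **Sampled corrections.** We drop the head and replace $\mathbf h^\top\mathbf z$ by $\theta\delta$. This is Baird's residual algorithm with one next-state sample. Here we set $\Delta_v=\delta_v$ and $Du=u(S)-\gamma u(S')$.

In both cases the fixed point $v_\beta\in\mathcal F$ solves

$$\langle\beta u+Du,\ \Delta_{v_\beta}\rangle=0\qquad\text{for all }u\in\mathcal F. \tag{4}$$

The solution is unique and continuous in $\beta\in[0,\infty]$. The endpoint $v_\infty$ is the TD fixed point, and $v_0$ minimizes $\|\Delta_v\|$. The two kinds of correction give the same solutions in deterministic problems. Appendix A verifies these facts and proves that Eq. 3 converges to $v_\beta$ for a complete head, bounded data and large $\eta$.

### 3.1 Characterizing the Solutions

We describe a comparator $v$ by its value error and its residual,

$$\varepsilon_0(v)=\|v-v_\pi\|,\qquad\varepsilon_1(v)=\|\Delta_v\|.$$

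Eq. 1 gives $\varepsilon_0\le H\varepsilon_1$. With a complete head or a deterministic problem, also $\varepsilon_1\le2\varepsilon_0$. The classical guarantees for the endpoints are

$$\|v_\infty-v_\pi\|^2\le\frac{\varepsilon_0(v)^2}{1-\gamma^2},\qquad\|v_0-v_\pi\|^2\le H^2\varepsilon_1(v)^2. \tag{5}$$

**Theorem 3.1 (Product bound).** *For either kind of correction, every $\beta\in(0,\infty)$ and every $v\in\mathcal F$,*

$$\|v_\beta-v_\pi\|^2\le\frac{H}{4\beta}\big(\beta\varepsilon_0(v)+\varepsilon_1(v)\big)^2.$$

*If $\varepsilon_0(v)>0$ and $\beta=\varepsilon_1(v)/\varepsilon_0(v)$, the right side is $H\varepsilon_0(v)\varepsilon_1(v)$.*

The comparison with Eq. 5 needs more care than the abstract gives it, and we correct that description here. The product is the geometric mean of the RG guarantee and the comparator's own squared error $\varepsilon_0^2$. It is therefore *smaller* than the geometric mean of the two classical guarantees, by a factor of order $\sqrt H$. When $\varepsilon_1\le2\varepsilon_0$, it is never worse than either guarantee by more than a constant. At $\varepsilon_1=\varepsilon_0/\sqrt H$ it improves both by order $\sqrt H$.

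The actual errors can be further apart still. By the *$n$-cycle* we mean the angles $\phi\in\omega\mathbb Z$ modulo $2\pi$, with $\omega=2\pi/n$, uniform $d$ and transitions $\phi\mapsto\phi+\omega$.

**Theorem 3.2 (Both endpoints fail on one problem).** *On the $n$-cycle take $H=\omega^{-2}$, features $(\cos\phi,\ 1+\omega\cos2\phi)$, and deterministic rewards with $v_\pi=\sin\phi+\cos2\phi$. As $n\to\infty$, the squared error of $v_\beta$ is $\Theta(H)$ at $\beta=0$ and at $\beta=\infty$, and $\Theta(1)$ at $\beta=\omega$.*

### 3.2 Minimax Optimality

Let $\mathcal D(a,b)$, for $a>0$, be the class of deterministic problems in which some $v\in\mathcal F$ has $\varepsilon_0(v)\le a$ and $\varepsilon_1(v)\le b$. The following theorems are proved in Appendix B.

**Theorem 3.3 (Exact minimax risk).** *If $(1-\gamma)a\le b\le\sqrt{1+\gamma^2}\,a$, then*

$$\inf_{\text{learners}}\ \sup_{\mathcal D(a,b)}\mathbb E\|\hat v-v_\pi\|^2=\frac{a^2}{2}+\frac{b\sqrt{2(1+\gamma^2)a^2-b^2}}{2(1-\gamma^2)}\ \ge\ \frac{Hab}{2\sqrt2}. \tag{6}$$

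*The infimum is attained by $v_\beta$, where $\theta=1/(1+\beta)$ is the unique solution in $[0,\gamma]$ of*

$$\frac{(1+\gamma^2)(1-\theta)^2}{1+\theta^2}=\frac{b^2}{a^2}. \tag{7}$$

*The risk is unchanged if each observation also includes the features of all later states.*

At the largest $b$, Eq. 6 is the classical TD bound and $\beta=\infty$. Every $\beta\ge(1-\gamma)/\gamma$ is exactly minimax for one ratio $b/a$. The last sentence of the theorem shows that a head built from future features has no unfair advantage in this comparison. Since deterministic problems are a special case, Theorem 3.1 is also optimal within $2\sqrt2$ for stochastic problems with $(a,b)$ in this range.

Multi-step returns are the usual way to reduce the bias of TD. Up to length $a/b$, they cannot improve the order of the risk.

**Theorem 3.4 (Short trajectories do not help).** *Let $1\le k\le H/12$ be an integer and $b=a/k$. A learner given the distribution of the features and rewards on stationary $k$-step trajectories has worst-case risk at least $Hab/8$ over $\mathcal D(a,b)$.*

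## 4 Sensitivity to $\beta$

The best $\beta$ depends on $\varepsilon_0$, which single transitions do not reveal. With sampled corrections, however, $\varepsilon_1$ is observable. This suggests the discrepancy principle of Morozov (1966): regularize until the residual reaches a chosen budget.

**Theorem 4.1 (Tuning with a residual budget).** *Use either kind of correction, and let $b\ge\min_{\mathcal F}\varepsilon_1$. Take $\beta=\infty$ if $\varepsilon_1(v_\infty)\le b$. Otherwise take any $\beta$ with $\varepsilon_1(v_\beta)=b$; one exists. Then*

$$\|v_\beta-v_\pi\|^2\le Hb\,\min\{\varepsilon_0(v):v\in\mathcal F,\ \varepsilon_1(v)\le b\}.$$

A fully adaptive method would need no budget, and would compete with

$$\mathcal B=H\inf_{v\in\mathcal F}\varepsilon_0(v)\varepsilon_1(v).$$

No learner comes within a constant factor of this benchmark on all problems.

**Theorem 4.2 (The price of adaptation).**

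*(i) For deterministic problems, or with a complete head, the fixed choice $\beta=H^{-1/3}$ gives $\|v_\beta-v_\pi\|^2\le4H^{1/3}\mathcal B$.*

*(ii) There is a constant $c>0$ such that, for all large $H$, every learner has $\mathbb E\|\hat v-v_\pi\|^2\ge cH^{1/3}\mathcal B$ on some finite deterministic problem with one feature.*

By this criterion, no adaptive rule improves on the default $\beta=(1-\gamma)^{1/3}$ by more than a constant. TD and RG lose at least order $\sqrt H$, because $\mathcal B=O(\sqrt H)$ in Theorem 3.2. The proofs are in Appendix C.

## 5 Learning Speed

We now assume independent transitions with $|\mathbf x|\le1$ and $|\mathbf g|\le L$. Small $L$ means that the features change slowly. All weights start at zero. The proofs are in Appendix D.

### 5.1 Sampled Corrections

Consider the linear-time update

$$\mathbf w_{t+1}=\mathbf w_t+\frac{\delta_t(\beta\mathbf x_t+\mathbf g_t)}{(\beta+L)^2}, \tag{8}$$

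and let $\bar v_T$ be the value function of the average of $\mathbf w_0,\dots,\mathbf w_{T-1}$.

**Theorem 5.1 (Finite-time bound).** *For every $\beta>0$ and every $v=\mathbf w^\top\mathbf x$,*

$$\mathbb E\|\bar v_T-v_\pi\|^2\le\frac{H}{2\beta}\left[\big(\beta\varepsilon_0(v)+\|\delta_v\|\big)^2+\frac{(\beta+L)^2|\mathbf w|^2}{T}\right].$$

*On deterministic problems with $v_\pi=\mathbf w_*^\top\mathbf x$ and $|\mathbf w_*|\le1$, the choice $\beta=L$ therefore gives error at most $2HL/T$. If $1/H\le L\le1$, every estimator using $T$ transitions has error at least $\min\{1,HL/T\}/64$ on some such problem.*

### 5.2 Unmodified TDRC

The same dependence on $HL$ is available to Eq. 2, with its original features, penalty and default $\beta=1$, when the dynamics are linear.

**Theorem 5.2 (Acceleration of TDRC).** *Suppose that $\mathbf x'=\mathbf B\mathbf x$ for a fixed matrix $\mathbf B$, that $R=\mathbf g^\top\mathbf w_*$, and that $\mathbb E[\mathbf x\mathbf x^\top]=\lambda\mathbf I$. Assume $1/H\le L\le\lambda/36$. With $\beta=1$, $\eta=L$ and $\alpha=\lambda^2/(108L)$, TDRC satisfies*

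$$\mathbb E|\mathbf w_T-\mathbf w_*|^2\le3\left(1-\frac{\lambda^3}{864\,HL}\right)^T|\mathbf w_*|^2.$$

Define the *rate* of an algorithm as $1-\limsup_T(\mathbb E|\mathbf w_T-\mathbf w_*|^2)^{1/T}$.

**Theorem 5.3 (TDRC can be faster than TD).** *On the $n$-cycle take $H=\omega^{-2}$, $\mathbf x=(1,\sqrt2\cos\phi,\sqrt2\sin\phi)/\sqrt3$, $\mathbf w_*=(1,1,0)$ and $R=\mathbf g^\top\mathbf w_*$. As $n\to\infty$, TDRC with $\beta=1$ attains rate $\Omega(H^{-1/2})$. Uniformly over positive constant stepsizes, the rates of TD and RG are at most $O(H^{-1})$, and the rate of TDC is at most $O(H^{-3/2})$.*

Here the error has a rotating part and a constant part. Rotation forces TD to take small steps. A full correction damps the rotation but almost cancels progress on the constant part. A partial correction damps the first and keeps progress on the second. Damping of rotations by a gradient term is familiar from consensus optimization in games (Mescheder, Nowozin & Geiger, 2017; Azizian et al., 2020).

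## 6 Non-linear Function Approximation

Eq. 4 relies on a linear space of test functions. For a general class we use the antisymmetric loss

$$G(v,f)=(\delta_v+\delta_f)\big[\beta(f(S)-v(S))+\delta_v-\delta_f\big].$$

At $f=v$, its gradient in the parameters of $v$ is $-2\delta_v[(1+\beta)\nabla v(S)-\gamma\nabla v(S')]$. Sampled corrections thus follow self-play gradients in a zero-sum game. We analyze the minimax solution of that game.

**Theorem 6.1 (General classes).** *Let $\mathcal V$ be a finite class of functions, with $|v|\le V$ for $v\in\mathcal V$ and $|R|\le V$. Fix $\beta>0$. Let $\hat G$ be the average of $G$ over $T$ independent transitions, and let $\hat v$ minimize $\max_{f\in\mathcal V}\hat G(v,f)$ over $\mathcal V$. With probability at least $1-\nu$,*

$$\|\hat v-v_\pi\|\le\min_{v\in\mathcal V}\left\{\varepsilon_0(v)+\sqrt{\frac{2H}{\beta}}\big(\beta\varepsilon_0(v)+\|\delta_v\|+2\kappa\big)\right\},$$

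*where $\kappa=(2\beta+4)V\sqrt{2\log(|\mathcal V|/\nu)/T}$.*

For $\beta=\|\delta_v\|/\varepsilon_0(v)$, the limit of this bound as $T\to\infty$ is at most $4\sqrt{H\varepsilon_0(v)\|\delta_v\|}$. No convexity, realizability or completeness is needed. Tournaments among value functions were used by Xie and Jiang (2021). Those of van der Laan, Syrgkanis and Kallus (2026) also cover off-policy data, and multiply the value approximation error by order $\sqrt H$. Our approximation term is smaller when $\|\delta_v\|\ll\varepsilon_0(v)$. The proof is in Appendix E.

## 7 Conclusions and Discussion

Gradient corrections have a use even where TD is stable. When errors change slowly along transitions, a partial correction can find a more accurate solution than either endpoint. In deterministic problems, no use of single transitions has smaller worst-case risk. A partial correction can also converge faster, and on linear systems this holds for TDRC as published.

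The results have limits. They concern on-policy prediction, with no claim about control. The gain in accuracy requires sampled corrections or a complete head, and with sampled corrections the transition noise counts toward $\varepsilon_1$. Theorem 6.1 concerns the solution of a game, and does not show that gradient training of a network finds it. A natural next step is to learn the features of the second head, which could extend the gain to noisy problems where no complete head is known.

## A Fixed Points of Regularized Corrections

### A.1 Existence and Convergence

With sampled corrections, the expected update direction is $\theta\,\mathbb E[\delta(\beta\mathbf x+\mathbf g)]$, which gives Eq. 4.

With a complete head and fixed $\mathbf w$, the head's equilibrium prediction is $\theta$ times the projection of $\delta$ onto the span of $\mathbf z$. This span contains $P\mathbf x$. The expected direction for $\mathbf w$ is therefore $\mathbb E[\delta(\mathbf x-\theta\gamma P\mathbf x)]$, which again gives Eq. 4.

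In both cases $\Delta_{v+u}=\Delta_v-Du$. After multiplication by $\theta$, Eq. 4 is a linear system on $\mathcal F$ with quadratic form

$$(1-\theta)\langle u,Mu\rangle+\theta\|Du\|^2.$$

Since $\|Du\|\ge\|Mu\|$, Eq. 1 makes this form positive definite for all $\theta\in[0,1]$. Existence, uniqueness and continuity follow.

For convergence of Eq. 3, assume a complete head, independent transitions, bounded rewards and features, and non-singular $\mathbb E[\mathbf x\mathbf x^\top]$ and $\mathbf Z=\mathbb E[\mathbf z\mathbf z^\top]$. Take stepsizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Under these stepsizes, a linear stochastic approximation with bounded i.i.d. coefficients converges almost surely to its equilibrium if every eigenvalue of its mean matrix has negative real part (Borkar & Meyn, 2000).

Measure $\mathbf w$ from its solution, and $\mathbf h$ from its equilibrium at the current $\mathbf w$. In these coordinates the mean matrix is

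$$\begin{pmatrix}-\mathbf K&\mathbf B_1\\ \mathbf B_2&\mathbf B_3-\eta(1+\beta)\mathbf Z\end{pmatrix}.$$

Here $\mathbf K$ has the positive definite form above, and neither $\mathbf K$ nor the $\mathbf B_i$ depend on $\eta$. By the Schur complement criterion, the symmetric part is negative definite for large $\eta$. This proves convergence.

### A.2 Proof of Theorem 3.1

For any $\hat v,v\in\mathcal F$, put $e=v_\pi-\hat v$, $p=v_\pi-v$ and $u=\hat v-v=p-e$. We have $Du=\Delta_v-\Delta_{\hat v}$ and $\langle e,\Delta_{\hat v}\rangle=\langle e,Me\rangle$. Hence

$$\langle\beta u+Du,\Delta_{\hat v}\rangle=\langle\beta p+\Delta_v,\Delta_{\hat v}\rangle-\|\Delta_{\hat v}\|^2-\beta\langle e,Me\rangle. \tag{9}$$

For $\hat v=v_\beta$ the left side is zero. Eq. 1 and Cauchy–Schwarz give

$$\frac\beta H\|e\|^2\le\big(\beta\varepsilon_0(v)+\varepsilon_1(v)\big)\|\Delta_{v_\beta}\|-\|\Delta_{v_\beta}\|^2. \tag{10}$$

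The right side is at most $(\beta\varepsilon_0(v)+\varepsilon_1(v))^2/4$. ∎

### A.3 Proof of Theorem 3.2

On the $n$-cycle, $M$ multiplies $e^{ij\phi}$ by $m_j=1-\gamma e^{ij\omega}$. With $\gamma=1-\omega^2$ we have $m_0=\omega^2$, and for $j=1,2$,

$$\operatorname{Re}m_j=\Theta(\omega^2),\qquad|\operatorname{Im}m_j|=\Theta(\omega),\qquad|m_j|=\Theta(\omega). \tag{11}$$

Put $a_j=\beta\operatorname{Re}m_j+|m_j|^2$. The frequencies $0,1,2$ are orthogonal, so Eq. 4 decouples:

$$w_1=\frac{\beta\operatorname{Im}m_1}{a_1},\qquad w_2=\frac{\omega a_2}{2a_0+\omega^2a_2}.$$

With $s=\beta/(1+\beta)$, Eq. 11 gives $|w_1|=\Theta(s/\omega)$ and $w_2=\Theta(\omega/(s+\omega^2))$, uniformly in $\beta$. The squared error is

$$\tfrac12(1+w_1^2)+w_2^2+\tfrac12(1-\omega w_2)^2=\Theta\left(1+\frac{s^2}{\omega^2}+\frac{\omega^2}{(s+\omega^2)^2}\right).$$

Now set $s=0$, $s=1$ and $s=\omega/(1+\omega)$. ∎

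## B Minimax Risk

Both lower bounds use the same observation. Suppose that negating all rewards leaves the distribution of the observations unchanged. The learner's output then has the same distribution on two problems with values $v_\pi$ and $-v_\pi$. Since

$$\|\hat v-v_\pi\|^2+\|\hat v+v_\pi\|^2\ge2\|v_\pi\|^2, \tag{12}$$

its risk is at least $\|v_\pi\|^2$ on one of them. Negating rewards preserves $\mathcal D(a,b)$.

### B.1 Upper Bound in Theorem 3.3

The left side of Eq. 7 decreases strictly from $1+\gamma^2$ to $(1-\gamma)^2$ on $[0,\gamma]$, so $\theta$ is well defined.

Let $N=I-\theta\gamma P$, and define $e$ and $p$ as in Appendix A.2 with $\hat v=v_\beta$. Eq. 4 says that $\langle Ne,Me\rangle=\langle Np,Me\rangle$. In a deterministic problem $P$ is an isometry, and so

$$2\langle Ne,Me\rangle=(1-\theta)(1-\gamma^2)\|e\|^2+(1+\theta)\|Me\|^2.$$

We also have $2\langle Np,Me\rangle\le\|Np\|^2/(1+\theta)+(1+\theta)\|Me\|^2$. Therefore

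$$\|e\|^2\le\frac{\|Np\|^2}{(1-\gamma^2)(1-\theta^2)}. \tag{13}$$

Expanding the norm, and then using $\|p\|\le a$, $\|Mp\|\le b$ and Eq. 7, gives

$$\|Np\|^2=\theta\|Mp\|^2+(1-\theta)(1-\theta\gamma^2)\|p\|^2\le a^2\frac{(1-\theta^2)(1-\theta^2\gamma^2)}{1+\theta^2}. \tag{14}$$

The risk of $v_\beta$ is thus at most

$$\mathcal R=\frac{a^2(1-\theta^2\gamma^2)}{(1+\theta^2)(1-\gamma^2)}.$$

Eq. 7 implies $b\sqrt{2(1+\gamma^2)a^2-b^2}=a^2(1+\gamma^2)(1-\theta^2)/(1+\theta^2)$, so $\mathcal R$ equals the expression in Eq. 6. The inequality in Eq. 6 holds because the square root is at least $a\sqrt{1+\gamma^2}\ge a(1+\gamma)/\sqrt2$.

### B.2 Lower Bound in Theorem 3.3

Let $\varrho=\theta/\gamma\in[0,1]$. The state is a centered stationary Gaussian sequence $(\xi_0,\xi_1,\dots)$ with $\mathbb E[\xi_i\xi_j]=\varrho^{|i-j|}$. The transition deletes the first entry, and the reward is $\xi_0$. This problem is deterministic.

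For $0\le c<1$ let $Y_c=\sum_jc^j\xi_j$. Summing geometric series gives

$$\mathbb E[\xi_0Y_c]=\frac1{1-c\varrho},\qquad\|Y_c\|^2=\frac{1+c\varrho}{(1-c^2)(1-c\varrho)}.$$

The value function is $v_\pi=Y_\gamma$. Put $p=(1+\theta)Y_{\theta\gamma}$ and use the single feature $x=v_\pi-p$, with comparator $v=x$. If $S_j$ is the state $j\ge0$ steps later, then

$$\mathbb E[\xi_0\,x(S_j)]=\varrho^j\left(\frac1{1-\theta}-\frac{1+\theta}{1-\theta^2}\right)=0.$$

These variables are jointly Gaussian. The reward is therefore independent of the whole sequence of present and future features. It is also symmetric, so Eq. 12 applies.

It remains to compute norms. We have $Np=(1+\theta)\xi_0$, and

$$\|p\|^2=\frac{(1+\theta^2)\|Np\|^2}{(1-\theta^2)(1-\theta^2\gamma^2)},\qquad\|v_\pi\|^2=\frac{\|Np\|^2}{(1-\gamma^2)(1-\theta^2)}.$$

Scale the rewards and the comparator so that $\|p\|=a$. Then $\|v_\pi\|^2=\mathcal R$, and Eq. 14 holds with equality. For $\theta>0$ this forces $\|Mp\|=b$. For $\theta=0$ the $\xi_j$ are independent, so $\|Mp\|^2=(1+\gamma^2)a^2=b^2$ directly. The problem thus lies in $\mathcal D(a,b)$. ∎

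### B.3 Proof of Theorem 3.4

The state is a uniform counter $i\in\{0,\dots,2k-1\}$ together with independent uniform signs $\sigma_0,\sigma_1,\dots$. Each transition advances the counter modulo $2k$. When the counter returns to zero, the first sign is deleted. The reward is $\gamma^{-i}\sigma_0/k$ for $i<k$, and zero otherwise.

Let $\Gamma=\gamma^{2k}$ and $q_i=\min\{i/k,1\}$. Summing the rewards gives

$$v_\pi=\gamma^{-i}\Big[(1-q_i)\sigma_0+\sum_{j\ge1}\Gamma^j\sigma_j\Big].$$

Put $p=\gamma^{-i}[(1-q_i)\sigma_0+\Gamma q_i\sigma_1]$, and use the feature $x=v_\pi-p$. This feature never depends on $\sigma_0$. For $i\ge k$ it does not depend on $\sigma_1$ either.

On a $k$-step trajectory starting at $i<k$, flipping $\sigma_0$ negates every reward and preserves every feature. On one starting at $i\ge k$, flipping $\sigma_1$ does the same. So Eq. 12 applies.

We have $Mp=\gamma^{-i}(\sigma_0-\Gamma\sigma_1)/k$ for $i<k$, and $Mp=0$ otherwise. Hence

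$$\|p\|\le\gamma^{-k},\qquad\|Mp\|\le\frac{\gamma^{-k}}k,\qquad\|v_\pi\|^2\ge\frac{\Gamma^2}{1-\Gamma^2}\ge\frac{\gamma^{4k}H}{4k}.$$

Scaling by $a\gamma^k$ puts the problem in $\mathcal D(a,a/k)$ and gives risk at least $\gamma^{6k}Hab/4$. Finally, $\gamma^{6k}\ge1-6k/H\ge1/2$. ∎

## C Choosing $\beta$

### C.1 Proof of Theorem 4.1

The required $\beta$ exists by continuity, since $v_0$ minimizes $\varepsilon_1$. Fix $v$ with $\varepsilon_1(v)\le b$.

If $0<\beta<\infty$, substituting $\|\Delta_{v_\beta}\|=b$ in Eq. 10 gives $\|e\|^2\le Hb\,\varepsilon_0(v)$.

If $\beta=\infty$, the TD equation gives $\langle e,Me\rangle=\langle p,\Delta_{v_\infty}\rangle\le b\,\varepsilon_0(v)$, and we apply Eq. 1.

If $\beta=0$, then $b$ is the minimum residual, so $v=v_0$. The claim follows from $\varepsilon_0\le H\varepsilon_1$. ∎

### C.2 Proof of Theorem 4.2(i)

Fix $v\in\mathcal F$ and let $u=v_\beta-v$. Here $D=M$, and Eq. 4 gives $\langle\beta u+Mu,Mu\rangle=\langle\beta u+Mu,\Delta_v\rangle$. Therefore

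$$\beta\|u\|^2/H+\|Mu\|^2\le\big(\beta\|u\|+\|Mu\|\big)\varepsilon_1.$$

If $\|u\|>H\varepsilon_1$, then $\|Mu\|>\varepsilon_1$ by Eq. 1, and this inequality fails. So $\|u\|\le H\varepsilon_1$, and $\|v_\beta-v_\pi\|\le2H\varepsilon_1$. This settles the case $\varepsilon_1=0$.

Otherwise let $t=\varepsilon_0/\varepsilon_1\ge1/2$. Together with Theorem 3.1, we obtain

$$\frac{\|v_\beta-v_\pi\|^2}{H\varepsilon_0\varepsilon_1}\le\min\left\{\frac12\Big(\beta t+\frac1{\beta t}\Big),\ \frac{4H}t\right\}.$$

For $t\le H^{2/3}$ the first term is at most $2H^{1/3}$. For larger $t$ the second is at most $4H^{1/3}$. Taking the infimum over $v$ finishes the proof. ∎

### C.3 Proof of Theorem 4.2(ii)

Use the states of the $n$-cycle with $n=\lceil H^{2/3}\rceil$, the feature $x=\cos\phi$, and the reward $R=\sin\phi-\gamma\sin(\phi+\omega)$. We compare the rotation $\phi\mapsto\phi+\omega$ with the reflection $\phi\mapsto-\phi-\omega$. Both preserve the uniform distribution, and both give $x'=\cos(\phi+\omega)$. No learner can distinguish them.

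Under the rotation, $v_\pi=\sin\phi$. The comparator $0$ gives

$$\mathcal B\le\tfrac12H|1-\gamma e^{i\omega}|=O(H^{1/3}).$$

For the reflection, put $\psi=\phi+\omega/2$, $c=\cos(\omega/2)$ and $s=\sin(\omega/2)$. Then $P$ fixes $\cos\psi$ and negates $\sin\psi$, and

$$x=c\cos\psi+s\sin\psi,\qquad R=(1-\gamma)c\sin\psi-(1+\gamma)s\cos\psi.$$

It follows that

$$v_\pi=-H(1+\gamma)s\cos\psi+\frac{c\sin\psi}{H(1+\gamma)}.$$

The comparator $-H(1+\gamma)(s/c)x$ cancels the cosine term. It has $\varepsilon_0=O(Hs^2+1/H)=O(H^{-1/3})$ and $\varepsilon_1\le2\varepsilon_0$. So again $\mathcal B=O(H^{1/3})$.

The two value functions are at distance at least $(Hs-1)/\sqrt2=\Omega(H^{1/3})$. Every learner therefore has squared error $\Omega(H^{2/3})$ on one of the problems. ∎

## D Convergence Rates

### D.1 Proof of Theorem 5.1

Let $\alpha=(\beta+L)^{-2}$ and $Q=\beta\varepsilon_0(v)+\|\delta_v\|$. Condition on the current estimate $v_t=\mathbf w_t^\top\mathbf x$. Expand the squared distance to $\mathbf w$, and use $|\beta\mathbf x+\mathbf g|^2\le1/\alpha$ and Eq. 9:

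$$
\begin{aligned}
\mathbb E_t|\mathbf w_{t+1}-\mathbf w|^2-|\mathbf w_t-\mathbf w|^2
&\le\alpha\Big[2Q\|\delta_{v_t}\|-\|\delta_{v_t}\|^2-\frac{2\beta}H\|v_t-v_\pi\|^2\Big]\\
&\le\alpha\Big[Q^2-\frac{2\beta}H\|v_t-v_\pi\|^2\Big].
\end{aligned}
$$

Summing over $t$ and applying Jensen's inequality proves the upper bound.

For the lower bound, take a cycle of $n=\lceil HL\rceil$ states and a separate absorbing state. One marked state on the cycle has reward $L/2$, and all other rewards are zero. Let the single feature $x$ be the value function. Then $|g|\le L/2$, and

$$0\le x\le\frac{L}{2(1-\gamma^n)}\le\frac L2\Big(1+\frac Hn\Big)\le1.$$

The mean of $x$ on the cycle is $HL/(2n)\ge1/4$. Give the cycle stationary mass $q=\min\{1,n/(2T)\}$, so that $\|x\|^2\ge q/16$.

With probability at least $1/2$, no sampled transition starts at the marked state. On this event the data are unchanged by negating the rewards. By Eq. 12, one of the two signs has risk at least $q/32\ge\min\{1,HL/T\}/64$. ∎

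### D.2 Proof of Theorem 5.2

**Reformulating the update.** Put $\mathbf A=\mathbb E[\mathbf x\mathbf g^\top]$, $\zeta=\eta\alpha=\lambda^2/108$ and $c=\lambda/18$. Note that $\lambda\le1$ and $2L\le c$. The operator norm of $\mathbf A$ is at most $L$, and Eq. 1 gives $\mathbf u^\top\mathbf A\mathbf u\ge\lambda|\mathbf u|^2/H$ for all $\mathbf u$. Define

$$\mathbf u=\mathbf w-\mathbf w_*,\qquad\mathbf k=\mathbf h/L,\qquad\mathbf y=\mathbf u-\mathbf k,\qquad\mathbf s=\mathbf A\mathbf u/L.$$

Since $\delta=-\mathbf g^\top\mathbf u$, one step of Eq. 2 gives

$$
\begin{aligned}
\mathbf u^+-\mathbf u&=-\alpha(\mathbf g^\top\mathbf u)\mathbf x-\zeta\gamma(\mathbf k^\top\mathbf x)\mathbf x',\\
\mathbf k^+-\mathbf k&=-\alpha(\mathbf g^\top\mathbf u)\mathbf x-\zeta(\mathbf k^\top\mathbf x)\mathbf x-\zeta\mathbf k,\\
\mathbf y^+-\mathbf y&=\zeta\mathbf k+\zeta(\mathbf k^\top\mathbf x)\mathbf g.
\end{aligned}
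$$

The conditional means of these increments, divided by $\zeta$, are

$$\bar{\mathbf u}=-\mathbf s-(\lambda\mathbf I-\mathbf A^\top)\mathbf k,\qquad\bar{\mathbf k}=-\mathbf s-(1+\lambda)\mathbf k,\qquad\bar{\mathbf y}=\mathbf k+\mathbf A^\top\mathbf k.$$

Because $\lambda\mathbf I-\mathbf A^\top=\gamma\mathbb E[\mathbf x'\mathbf x^\top]$, we have $|\bar{\mathbf u}|\le|\mathbf s|+|\mathbf k|$.

**The Lyapunov function.** We add a small cross term to the energy, as in hypocoercivity arguments (Villani, 2009):

$$\Phi=|\mathbf u|^2+\lambda|\mathbf y|^2+2c\,\mathbf k^\top\mathbf s.$$

From $|\mathbf s|\le|\mathbf u|$ and $\mathbf k=\mathbf u-\mathbf y$ we get $2|\mathbf k^\top\mathbf s|\le3|\mathbf u|^2+|\mathbf y|^2$. It follows that

$$\tfrac56|\mathbf u|^2\le\Phi\le4(|\mathbf u|^2+|\mathbf k|^2). \tag{15}$$

**First-order terms.** The part of $\mathbb E[\Phi^+]-\Phi$ that is linear in the increments is $2\zeta(X+cY)$, where

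$$
\begin{aligned}
X&=\mathbf u^\top\bar{\mathbf u}+\lambda\mathbf y^\top\bar{\mathbf y}
=-\mathbf u^\top\mathbf s-\lambda|\mathbf k|^2+(1+\lambda)L\,\mathbf s^\top\mathbf k-\lambda\mathbf k^\top\mathbf A\mathbf k,\\
Y&=\mathbf s^\top\bar{\mathbf k}+\mathbf k^\top\mathbf A\bar{\mathbf u}/L
\le-|\mathbf s|^2+3|\mathbf s||\mathbf k|+|\mathbf k|^2.
\end{aligned}
$$

The cross terms in $X+cY$ total at most $4c|\mathbf s||\mathbf k|\le c|\mathbf s|^2/2+8c|\mathbf k|^2$. Hence

$$X+cY\le-\mathbf u^\top\mathbf s-\tfrac\lambda2|\mathbf k|^2-\tfrac c2|\mathbf s|^2.$$

**Second-order terms.** Linear dynamics give $\mathbf g^\top\mathbf u=\mathbf x^\top\mathbf a$, where $\mathbf a=(\mathbf I-\gamma\mathbf B)^\top\mathbf u$. Then $\mathbf A\mathbf u=\lambda\mathbf a$, so

$$\alpha^2\,\mathbb E(\mathbf g^\top\mathbf u)^2=\zeta^2|\mathbf s|^2/\lambda.$$

Each of the three increments thus has root mean square at most $\zeta(|\mathbf s|/\sqrt\lambda+2|\mathbf k|)$. Since $1+\lambda+2c\le3$, the quadratic part of $\mathbb E[\Phi^+]-\Phi$ is at most

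$$6\zeta^2\big(|\mathbf s|^2/\lambda+4|\mathbf k|^2\big)\le\zeta c|\mathbf s|^2+\tfrac12\zeta\lambda|\mathbf k|^2.$$

**Conclusion.** Adding the two parts, and using $HL\ge1$ and Eq. 15,

$$\mathbb E[\Phi^+]-\Phi\le-\frac{2\zeta\lambda}{HL}|\mathbf u|^2-\frac{\zeta\lambda}2|\mathbf k|^2\le-\frac{\zeta\lambda}{8HL}\Phi.$$

Initially $\Phi\le2|\mathbf w_*|^2$. Iterating and applying Eq. 15 proves the theorem. ∎

### D.3 Proof of Theorem 5.3

For large $n$, Theorem 5.2 applies with $\lambda=1/3$ and $L=|m_1|=\Theta(\omega)$. This gives the rate of TDRC.

For the other algorithms, a positive rate requires the mean error to decay, and Jensen's inequality bounds the rate in terms of the mean recursion. Identify the last two weights with one complex number. The mean recursion then splits into two blocks, with $m=m_0=\omega^2$ and $m=m_1$. On each block $\mathbf A$ acts as $\bar m/3$, and the initial error is nonzero. We use Eq. 11 throughout.

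TD multiplies each block by $1-\alpha\bar m/3$. Decay at $m_1$ requires $\alpha<6\operatorname{Re}m_1/|m_1|^2=O(1)$. The block $m_0$ then limits the rate to $O(\omega^2)$.

RG multiplies each block by $1-\alpha|m|^2/3$. Decay at $m_1$ requires $\alpha=O(\omega^{-2})$. The block $m_0$ again limits the rate to $O(\omega^2)$.

For TDC, put $\zeta=\eta\alpha$. The mean recursion on each block has matrix $\mathbf U=\mathbf I-\mathbf J/3$, where

$$\mathbf J=\begin{pmatrix}\alpha\bar m&\alpha(1-m)\\ \zeta\bar m&\zeta\end{pmatrix},\qquad\operatorname{tr}\mathbf J=\alpha\bar m+\zeta,\qquad\det\mathbf J=\alpha\zeta|m|^2.$$

The mean weight error after $t$ steps is a nonzero multiple of $(\mathbf U^t)_{11}$. This sequence has generating function $(1-U_{22}z)/\det(\mathbf I-z\mathbf U)$. No pole cancels, because $U_{12}U_{21}\ne0$ implies that $U_{22}$ is not an eigenvalue. The mean error therefore has exponential growth factor equal to the spectral radius of $\mathbf U$.

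Decay at $m_1$ requires $|\operatorname{tr}\mathbf U|\le2$, and so $\alpha\le6/|\operatorname{Im}m_1|=O(1/\omega)$. At $m_0$ the eigenvalues of $\mathbf J$ are real and positive, since $(\alpha m_0+\zeta)^2\ge4\alpha\zeta m_0^2$. The smaller is at most

$$\frac{2\det\mathbf J}{\operatorname{tr}\mathbf J}\le2\alpha m_0^2=O(\omega^3).$$

The rate of TDC is thus at most $O(H^{-3/2})$. ∎

## E Proof of Theorem 6.1

Let $f$ minimize the right side of the claimed bound. This choice does not depend on the sample. Put $p=v_\pi-f$, $a=\|p\|$ and $b=\|\delta_f\|$. For $v\in\mathcal V$, put $e=v_\pi-v$ and $B=\|\delta_v\|$. Conditioning on $S$ gives

$$
\begin{aligned}
\mathbb E\,G(v,f)&=\beta\langle e-p,M(e+p)\rangle+B^2-b^2\\
&\ge\frac\beta H\|e+p\|^2-2\beta a(B+b)+B^2-b^2.
\end{aligned}
$$

The second line uses $e-p=(e+p)-2p$, Eq. 1 and $\|M(e+p)\|\le B+b$.

Let $W=(2\beta+4)V$. The second factor of $G$ is at most $W$ in absolute value, and the first is at most $6V$. So $G$ has variance at most $W^2(B+b)^2$, and $|G-\mathbb EG|\le12VW\le3W^2$. Bernstein's inequality and a union bound give, with probability at least $1-\nu$,

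$$\hat G(v,f)\ge\mathbb E\,G(v,f)-\kappa(B+b)-\kappa^2\qquad\text{for all }v\in\mathcal V.$$

Let $Q=\beta a+b+2\kappa$. Minimizing the resulting quadratic over $B$ yields

$$\hat G(v,f)\ge\frac\beta H\|e+p\|^2-\Big(\beta a+b+\frac\kappa2\Big)^2-\kappa^2\ge\frac\beta H\|e+p\|^2-Q^2. \tag{16}$$

By antisymmetry, $\max_v\hat G(f,v)\le Q^2$. The definition of $\hat v$ then gives $\hat G(\hat v,f)\le Q^2$. Applying Eq. 16 at $v=\hat v$ shows that $\|e+p\|\le Q\sqrt{2H/\beta}$, and the triangle inequality completes the proof. ∎
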